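\documentclass[11pt]{amsart}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bz}{\boldsymbol{\zeta}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\hL}{\widehat{\Lambda}}
\newcommand{\tL}{\widetilde{\Lambda}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dist}{dist}

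\begin{document}

\title[BDDC for optimal control without small subdomains]{Convergence of a BDDC method for an HDG discretized elliptic optimal control problem without a smallness condition on the subdomains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{49M41, 65F10, 65N30, 65N55}
\keywords{distributed optimal control, HDG methods, BDDC, GMRES, pseudospectra}

\begin{abstract}
We analyze GMRES with a balancing domain decomposition by constraints (BDDC) preconditioner for a hybridizable discontinuous Galerkin (HDG) discretization of a distributed optimal control problem. The existing theory requires the subdomain size $H$ to be small compared with $\beta^{1/2}$, where $\beta$ is the regularization parameter, and then gives $O((1+\log(H/h))^4)$ iterations. We remove this requirement and lower the exponent. The setting is a fixed divergence-free advection field in two or three dimensions, with quasi-uniform meshes, shape-regular subdomains of comparable size, stabilization of order one and $0<\beta\le\beta_0$. For polynomial degree $k\ge1$, let $\ell=1+\log_2(\min\{H,\max\{\beta^{1/4},h\}\}/h)$. If the primal constraints contain the face averages, then $O(\ell^2)$ iterations reduce the energy norm of the residual by a fixed factor. If the constraint weights also satisfy an inverse inequality, as polynomials of bounded degree do, then $O(\ell)$ iterations suffice. The constants do not depend on $\beta$, $H$, $h$ or the number of subdomains, and the coarse space can be omitted when $\beta^{1/4}\le H$.
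\end{abstract}

\maketitle

\section{Introduction}

The optimality system of an elliptic distributed control problem couples a state and an adjoint state, and the strength of the coupling is set by the regularization parameter $\beta$. HDG discretizations of this system are analyzed in \cite{CHSSZZ}, and an energy error estimate with explicit dependence on $\beta$ is given in \cite{LZ1}. Since $\beta$ is often very small, one wants solvers whose convergence rate is bounded independently of it.

Multigrid methods with this property are constructed in \cite{SSZ,BLS}. Among nonoverlapping domain decomposition methods, the Neumann--Neumann preconditioners of \cite{HN} act on the coupled system, so that each subdomain problem is again a control problem. BDDC preconditioners of this kind for problems with control and state constraints are developed in \cite{AKR}, where the convergence theory for GMRES is left open.

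The BDDC method originates in \cite{Doh}. For HDG discretizations of symmetric elliptic problems its condition number is $O((1+\log(H/h))^2)$, where $H$ and $h$ are the subdomain and mesh sizes \cite{TW}. The conjugate gradient method therefore needs $O(1+\log(H/h))$ iterations. Advection-diffusion problems are treated in \cite{TL,TZ} through the field of values estimate of \cite{EES}, for sufficiently small $H$. Liu and Zhang proposed a BDDC preconditioner for the HDG control problem in \cite{LZ1} and analyzed it along these lines in \cite{LZ2}. On convex polygons, \cite[Theorem 5.1]{LZ2} bounds the relative residual after $m$ steps by $(1-c_l^2/C_u^2)^{m/2}$. The constant $C_u$ contains the factor $(1+H\beta^{-1/2})^2(1+\log(H/h))^2$, and $c_l$ is positive only if
\begin{equation}\label{old}
H(1+\beta^{-1/2})\bigl(1+\log(H/h)\bigr)^2\quad\text{is sufficiently small.}
\end{equation}
The resulting iteration bound is at best of order $(1+\log(H/h))^4$. On a fixed partition, \eqref{old} fails as $\beta\to0$ and also as $h\to0$. The recent analysis in \cite{TZZ} of the related reaction-diffusion problem with a complex coefficient also assumes that $H$ is small.

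In this article we prove convergence estimates without \eqref{old}, for the same preconditioner and in the same norm. We work in two and three dimensions, with a fixed divergence-free advection field, $0<\beta\le\beta_0$, and standard conditions on the meshes and the stabilization (Assumptions~\ref{a:tau} and~\ref{a:sub}). Neither convexity nor elliptic regularity is used. For polynomial degree $k\ge1$ the estimates depend on $\beta$, $H$ and $h$ only through
\[
\ell=1+\log_2\frac{\min\{H,\max\{\beta^{1/4},h\}\}}{h}\le1+\log_2\frac Hh .
\]
A modified $\ell$ covers $k=0$. Theorem~\ref{t:main} gives $O(\ell^2)$ iterations for any face constraints that include the averages, and hence for those of \cite{LZ2}. It gives $O(\ell)$ iterations if the constraint weights also satisfy an inverse inequality. This holds for the averages alone, and for the constraints of \cite{LZ2} when the advection field is polynomial. In these cases the bound is at least as good, up to a constant, as the conjugate gradient bound for the symmetric problem. When $\beta^{1/4}\le H$, no constraints are needed. Under a mild condition on the partition, Proposition~\ref{p:sharp} shows that for such constraints the norm of the preconditioned operator has exact order $\ell^2$.

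The proof has three steps. First, we identify the energy norm of the condensed system uniformly in $\beta$ and bound the average operator by $C\ell$. Here we use the test function $(y-p,y+p)$ from \cite{BLS} and \cite[Lemma 3.4]{LZ1}, local HDG estimates in the spirit of \cite{CDGT}, and face cutoff functions as in \cite{DSW}. Second, we locate the pseudospectrum of the preconditioned operator. Approximate eigenvectors for large spectral values concentrate their energy near the subdomain vertices, or edges in three dimensions, where the nonsymmetric terms are negligible. We prove this with the hole-filling device of Widman \cite{Wid}, applied to the logarithm of the distance to these sets. This step replaces the smallness of $H$. Third, we construct residual polynomials from the pseudospectral inclusion. The construction combines contour integral bounds \cite{TE}, a weighted form of Faber polynomials (cf.~\cite{BC}) and Runge's pole shifting. That a strong zeroth order term can replace the coarse space is known for parabolic problems \cite{Cai}.

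Section~\ref{s:hdg} describes the discretization and Section~\ref{s:bddc} the preconditioner. Section~\ref{s:norms} introduces the extensions and norms. The main theorem is stated and derived from several lemmas in Section~\ref{s:conv}, and the remaining proofs are given in Section~\ref{s:proofs}. Section~\ref{s:end} lists the limits of the analysis.

\section{Problem setting and HDG discretizations}\label{s:hdg}

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz polygon or polyhedron, and let $\bz\in[W^{1,\infty}(\Omega)]^d$ satisfy $\nabla\cdot\bz=0$. Fix any $\beta_0>0$ and let $0<\beta\le\beta_0$. We minimize $\frac12\|y-y_d\|_{L^2(\Omega)}^2+\frac\beta2\|u\|_{L^2(\Omega)}^2$ over $(y,u)\in H_0^1(\Omega)\times L^2(\Omega)$ subject to $-\Delta y+\bz\cdot\nabla y=u$. After elimination of the control and a rescaling \cite{LZ1}, the state and the adjoint state $y,p\in H_0^1(\Omega)$ solve a system of the form
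\begin{equation}\label{kkt}
\beta^{\frac12}(-\Delta y+\bz\cdot\nabla y)-p=f_1,\qquad
\beta^{\frac12}(-\Delta p-\bz\cdot\nabla p)+y=f_2 .
\end{equation}

All matrices below are real. In order to discuss spectra we use complex-valued functions, and all forms are antilinear in the second argument. We write $(\cdot,\cdot)_K$ and $\langle\cdot,\cdot\rangle_{\partial K}$ for $L^2$ products and $\|\cdot\|_X$ for the $L^2$ norm on a set $X$. When $d=2$, a face means an edge.

\subsection{HDG formulation}
Let $\cT_h$ be a conforming, shape-regular and quasi-uniform simplicial mesh with maximal diameter $h$. The method of \cite{LZ1,LZ2} uses polynomials of degree $k\ge0$ for all unknowns, with stabilization parameters $\tau_1$ for $y$ and $\tau_2$ for $p$.

\begin{assumption}\label{a:tau}
We have $\tau_1=\tau_2+\bz\cdot\bn$. There are constants $\sigma_0,\sigma_1>0$ such that $\sigma=\tau_1-\frac12\bz\cdot\bn$ satisfies $0\le\sigma\le\sigma_1$, and $\sigma\ge\sigma_0$ on at least one face of each element.
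\end{assumption}

This follows from \cite[Assumption 1]{LZ2} when the constants $C_K$ there have a positive lower bound. The parameters used in the computations of \cite{LZ2} give $\sigma\ge1$.

On an element $K$, a scalar unknown is a pair $v=(v^\circ,\hat v)$, where $v^\circ\in P^k(K)$ and $\hat v\in P^k(e)$ on each face $e$ of $K$. Define $Gv\in[P^k(K)]^d$ by
\[
(Gv,\mathbf q)_K=-(v^\circ,\nabla\cdot\mathbf q)_K+\langle\hat v,\mathbf q\cdot\bn\rangle_{\partial K}\qquad\forall\mathbf q\in[P^k(K)]^d,
\]
and let
\begin{align*}
b_K(v,w)&=(Gv,Gw)_K+\langle\sigma(v^\circ-\hat v),w^\circ-\hat w\rangle_{\partial K},\\
2c_K(v,w)&=(\bz\cdot\nabla v^\circ,w^\circ)_K-(v^\circ,\bz\cdot\nabla w^\circ)_K
+\langle\bz\cdot\bn\,\hat v,w^\circ\rangle_{\partial K}-\langle\bz\cdot\bn\,v^\circ,\hat w\rangle_{\partial K}.
\end{align*}
The form $b_K$ is Hermitian and $c_K$ is skew-Hermitian. The discrete fluxes in \cite[(2.4)]{LZ2} are $-Gy$ and $-Gp$. Once they are eliminated, $K$ contributes to the state operator the form
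\begin{multline*}
(Gv,Gw)_K-(v^\circ,\bz\cdot\nabla w^\circ)_K+\langle\tau_1(v^\circ-\hat v)+\bz\cdot\bn\,\hat v,w^\circ-\hat w\rangle_{\partial K}\\
=b_K(v,w)+c_K(v,w)-\tfrac12\langle\bz\cdot\bn\,\hat v,\hat w\rangle_{\partial K}.
\end{multline*}
For the adjoint operator the last two terms change sign. The last term cancels in the sum over all elements. Omitting it in the subdomain problems is the Robin modification of \cite{LZ1,LZ2}. After division by $\beta^{1/2}$, the element form for $\bv=(y,p)$ and $\bw=(w_1,w_2)$ is thus
\[
\cB_K(\bv,\bw)=(b_K+c_K)(y,w_1)+(b_K-c_K)(p,w_2)+\beta^{-\frac12}\bigl[(y^\circ,w_2^\circ)_K-(p^\circ,w_1^\circ)_K\bigr].
\]
Let $J(y,p)=(y-p,y+p)$ and $|\bv|_b^2=b_K(y,y)+b_K(p,p)$. The symmetries of $b_K$ and $c_K$ give
\begin{equation}\label{rot}
\re\cB_K(\bv,\bv)=|\bv|_b^2,\qquad
\re\cB_K(\bv,J\bv)=|\bv|_b^2+\beta^{-\frac12}\|\bv^\circ\|_K^2=:\|\bv\|_{\beta,K}^2 .
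\end{equation}

\subsection{The condensed form}
Let $\lambda=(\hat y,\hat p)$ be a trace on $\partial K$. By \eqref{rot} there is a unique $U\lambda\in[P^k(K)]^2$ such that $\cB_K((U\lambda,\lambda),(\bw^\circ,0))=0$ for all $\bw^\circ\in[P^k(K)]^2$. The condensed element form is
\begin{equation}\label{aK}
a_K(\lambda,\mu)=\cB_K\bigl((U\lambda,\lambda),(\bw^\circ,\mu)\bigr),
\end{equation}
and it does not depend on the choice of $\bw^\circ$. The HDG system for the traces is given by the form $a=\sum_Ka_K$.

\section{The BDDC algorithm}\label{s:bddc}

\subsection{Domain decomposition and the interface problem}
Let $\Omega_1,\dots,\Omega_N$, $N\ge2$, be a partition of $\Omega$ into unions of elements. Denote the largest subdomain diameter by $H$ and the interface by $\Gamma$.

\begin{assumption}\label{a:sub}
Each $\Omega_i$ is a connected Lipschitz domain, and is the union of a uniformly bounded number of simplices of a conforming, shape-regular and quasi-uniform coarse mesh $\cT_H$.
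\end{assumption}

The union of the coarse faces shared by two given subdomains is called a subdomain face and is denoted by $\cE$.

Let $\Lambda^{(i)}$ be the space of $\mathbb C^2$-valued piecewise $P^k$ functions on the element faces in $\overline\Omega_i$ that vanish on $\partial\Omega$, and let $\Lambda=\prod_i\Lambda^{(i)}$. A function in $\Lambda$ has two values on $\Gamma$, and $a$ is defined on all of $\Lambda$. Let $\hL\subset\Lambda$ be the subspace of single-valued functions and $\Lambda_I$ the subspace of functions that vanish on $\Gamma$. Eliminating $\Lambda_I$ from the HDG system on $\hL$ leaves an interface problem $\widehat S_\Gamma\lambda_\Gamma=g_\Gamma$.

\subsection{The BDDC preconditioner}
For each subdomain face choose a finite-dimensional space $X_\cE\subset L^\infty(\cE)$ of real weights. The partially assembled space is
\[
\tL=\Bigl\{\lambda\in\Lambda:\ \int_\cE g\,(\lambda^{(i)}-\lambda^{(i')})=0\ \text{ for all }\cE\subset\partial\Omega_i\cap\partial\Omega_{i'}\text{ and }g\in X_\cE\Bigr\}.
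\]
The choice in \cite{LZ2} is $X_\cE=\operatorname{span}\{1,\bz\cdot\bn,s\,\bz\cdot\bn\}$, where $s$ is the arc length. Let $\widetilde S_\Gamma$ be the Schur complement of $a$ on $\tL$ with respect to $\Lambda_I$, and let $\widetilde R_{D,\Gamma}^T$ take the mean of the two interface values. GMRES is applied with the preconditioned operator
\[
T=\widetilde R_{D,\Gamma}^T\widetilde S_\Gamma^{-1}\widetilde R_{D,\Gamma}\widehat S_\Gamma .
\]
All the inverses exist by \eqref{coer} below, even if $X_\cE=\{0\}$.

\begin{definition}\label{d:reg}
The constraints are \emph{regular} if, for a fixed $C_*$, every $g\in X_\cE$ is Lipschitz on each coarse face in $\cE$ with constant at most $C_*H^{-1}\|g\|_{L^\infty(\cE)}$.
\end{definition}

Weights that are polynomials of bounded degree on each coarse face are regular. This includes $X_\cE=\{0\}$, $X_\cE=\operatorname{span}\{1\}$, and the choice of \cite{LZ2} for a polynomial $\bz$.

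Assumptions~\ref{a:tau} and~\ref{a:sub} hold throughout. Constants may depend on $\Omega$, $k$, $\beta_0$, $\|\bz\|_{W^{1,\infty}}$, the regularity of $\cT_h$ and the constants in these assumptions, and on $C_*$ where regular constraints are assumed. They never depend on $\beta$, $h$, $H$ or $N$. We write $\simeq$ for two-sided bounds with such constants.

\section{Extensions and norms}\label{s:norms}

\subsection{Norms}
Put $h_k=h$ for $k\ge1$ and $h_0=\max\{h,h^{1/2}\}\simeq h^{1/2}$. Define
\begin{equation}\label{ell}
\epsilon=\max\{\beta^{\frac14},h_k\},\qquad\rho=\min\{H,\epsilon\},\qquad\ell=1+\log_2(\rho/h).
\end{equation}
Then $h\le\rho\le\epsilon$. Let $m_K\lambda$ be the mean of $\lambda$ over $\partial K$, and set
\[
|\lambda|_{0,K}^2=h\|\lambda\|_{\partial K}^2,\qquad
|\lambda|_{1,K}^2=h^{-1}\|\lambda-m_K\lambda\|_{\partial K}^2,\qquad
\|\lambda\|_{M,K}=\|(U\lambda,\lambda)\|_{\beta,K}.
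\]
Note that $|\lambda|_{1,K}\le h^{-1}|\lambda|_{0,K}$. When $K$ is replaced by a set of elements, the squares are summed over that set. When $K$ is omitted, they are summed over $\cT_h$.

\begin{lemma}\label{l:elem}
For all traces $\lambda,\mu$ on $\partial K$,
\begin{gather}
\|\lambda\|_{M,K}^2\simeq|\lambda|_{1,K}^2+\epsilon^{-2}|\lambda|_{0,K}^2,\label{equiv}\\
\re a_K(\lambda,J\lambda)=\|\lambda\|_{M,K}^2,\qquad|a_K(\lambda,\mu)|\le C\|\lambda\|_{M,K}\|\mu\|_{M,K},\label{coer}\\
\re a_K(\lambda,\lambda)\ge c|\lambda|_{1,K}^2,\qquad
\bigl|a_K(\lambda,\lambda)-\|\lambda\|_{M,K}^2\bigr|\le C\epsilon^{-1}|\lambda|_{0,K}\|\lambda\|_{M,K}.\label{lot}
\end{gather}
\end{lemma}

The proof is in Section~\ref{s:proofs}. By \eqref{equiv}, $J$ is bounded in $\|\cdot\|_{M,K}$.

\subsection{Subdomain extensions}
For $\lambda\in\Lambda$, let $\cH\lambda\in\lambda+\Lambda_I$ satisfy $a(\cH\lambda,\mu)=0$ for all $\mu\in\Lambda_I$. Then $a(\cH\lambda,\mu)$ depends only on the interface values of $\lambda$ and $\mu$. Since $\|\cH\lambda\|_M^2=\re a(\cH\lambda,J\lambda)$, we have
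\begin{equation}\label{Hb}
\|\cH\lambda\|_M\le C\|\lambda\|_M .
\end{equation}
We identify interface vectors with their extensions, so that $T$ acts on $\cH\hL$. On this space $\beta^{1/4}\|\cdot\|_M$ is the norm $\|\cdot\|_{\mathbf M_\Gamma}$ of \cite[Theorem 5.1]{LZ2}.

The average operator $E:\Lambda\to\cH\hL$ takes the mean of the two values on $\Gamma$ and extends it by $\cH$. For $u\in\cH\hL$, the definition of $T$ reads
\begin{equation}\label{Tw}
Tu=Ew,\quad\text{where }w\in\tL\text{ and }a(w,\mu)=a(u,E\mu)\quad\forall\mu\in\tL .
\end{equation}
The space $\tL$ is invariant under $J$, and $EJ\mu=JE\mu$ on $\Gamma$. Hence also
\begin{equation}\label{TwJ}
a(w,J\mu)=a(u,JE\mu)\qquad\forall\mu\in\tL .
\end{equation}

\subsection{A weighted norm}
On a coarse simplex with barycentric coordinates $\phi_0,\dots,\phi_d$, let
\[
r=H\min_{j\ne j'}(\phi_j+\phi_{j'}),\qquad r_*=\min\{\rho,\max\{h,r\}\},\qquad t=1+\log_2(\rho/r_*)\in[1,\ell].
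\]
The function $r$ measures the distance to the coarse vertices if $d=2$, and to the coarse edges if $d=3$. On the face $\phi_0=0$ it equals $H\min_{j\ge1}\phi_j$. It is therefore continuous on $\overline\Omega$, and $|\nabla r|\le C$.

Let $r_K$ and $t_K$ be the values of $r_*$ and $t$ at the barycenter of $K$. Because $r_*\ge h$,
\begin{equation}\label{osc}
r_*\simeq r_K\quad\text{and}\quad|t-t_K|\le Ch/r_K\le C\qquad\text{on all elements that touch }K.
\end{equation}
We group the elements into the shells $\cS_j=\{K:j\le t_K<j+1\}$, $j=1,2,\dots$. On $\cS_j$ we have $r_K\simeq2^{-j}\rho$, and $\cS_j$ is empty for $j>\ell$. Finally, let
\[
\|\lambda\|_{*,K}^2=|\lambda|_{1,K}^2+r_K^{-2}|\lambda|_{0,K}^2 .
\]
By \eqref{equiv}, $\|\lambda\|_{M,K}\le C\|\lambda\|_{*,K}\le Ch^{-1}|\lambda|_{0,K}$.

\section{The convergence rate of the BDDC preconditioned system}\label{s:conv}

The constraints are subject to the following condition.

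\begin{assumption}\label{a:con}
Either $1\in X_\cE$ for every subdomain face $\cE$, or $\epsilon\le H$.
\end{assumption}

\begin{theorem}\label{t:main}
Let Assumptions~\ref{a:tau}--\ref{a:con} hold, let $0<\beta\le\beta_0$, and let $\ell$ be given by \eqref{ell}. Then $\|T\|_M\le C\ell^2$ and $\|T^{-1}\|_M\le C$. The residuals of GMRES for $T$ in the $M$ inner product satisfy
\begin{equation}\label{rate}
\|\mathbf r_m\|_M\le4^{-\lfloor m/m_*\rfloor}\|\mathbf r_0\|_M\qquad\text{for all }m\ge0,
\end{equation}
with a positive integer $m_*$ such that
\begin{enumerate}
\item[(a)] $m_*\le C\ell^2$ in all cases;
\item[(b)] $m_*\le C\ell$ if the constraints are regular.
\end{enumerate}
Restarted GMRES with cycle length at least $m_*$ reduces the residual by a factor of at least $4$ in each cycle.
\end{theorem}

The bound for $\|T\|_M$ cannot be improved, including its dependence on $\beta$.

\begin{proposition}\label{p:sharp}
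In the setting of Theorem~\ref{t:main}, let the constraints be regular. Suppose that some $\overline\Omega_i$ does not meet $\partial\Omega$, and that some coarse simplex outside $\Omega_i$ has one face in $\partial\Omega_i$ and another face that lies in $\Gamma$ but not in $\partial\Omega_i$. Then $\|T\|_M\ge c\ell^2$.
\end{proposition}

The geometric condition holds, for example, for uniform partitions of a square into at least $3\times3$ squares. Assumption~\ref{a:con} is in force from now on. Statements not proved in this section are proved in Section~\ref{s:proofs}.

\subsection{Average operator estimates}
The first lemma splits off a single-valued part that does not concentrate in the inner shells.

\begin{lemma}\label{l:coarse}
There are a constant $j_0$ and a linear map $I_0:\tL\to\hL$ with $I_0E=I_0$ on $\tL$ such that, for $\lambda\in\tL$, $v=\lambda-I_0\lambda$ and $j\ge1$,
\begin{align}
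\|I_0\lambda\|_{M,\cS_j}&\le C2^{-j}\|\lambda\|_M,\label{D1}\\
\sum_{K\in\cS_j}r_K^{-2}|v|_{0,K}^2&\le C\|\lambda\|_M^2+Cj\sum_{t_K\le j+j_0}|\lambda|_{1,K}^2 .\label{D2}
\end{align}
In particular, $\|I_0\lambda\|_M+\|v\|_M\le C\|\lambda\|_M$.
\end{lemma}

\begin{lemma}\label{l:star}
For all $v\in\Lambda$ we have $\|Ev\|_M\le C\|v\|_*$.
\end{lemma}

\begin{lemma}\label{l:avg}
For all $\lambda\in\tL$ we have $\|E\lambda\|_M^2\le C\ell\|\lambda\|_M^2+C\ell^2|\lambda|_1^2\le C\ell^2\|\lambda\|_M^2$.
\end{lemma}

\begin{proof}
Write $E\lambda=\cH I_0\lambda+Ev$. Apply \eqref{Hb} to the first term and Lemma~\ref{l:star} to the second, and sum \eqref{D2} over $j\le\ell$.
\end{proof}

\subsection{Truncation and concentration estimates}
Let $\chi_L(s)=\min\{1,(3-s/L)_+\}$, which equals $1$ for $s\le2L$ and $0$ for $s\ge3L$. Let $\chi$ be constant on each element face, equal to the value of $\chi_L(t)$ at the barycenter of that face. For $\lambda\in\tL$ define
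\[
\cC_L\lambda=I_0\lambda+\chi\,(\lambda-I_0\lambda)\in\Lambda .
\]
After this truncation, averaging costs a factor $L$ in place of $\ell$. In the next two lemmas $L_0\ge1$ is a sufficiently large constant.

\begin{lemma}\label{l:trunc}
Let $\lambda\in\tL$ and $L\ge L_0$. Then $\cC_LE\lambda=E\cC_L\lambda$ on $\Gamma$, and $\|E\cC_L\lambda\|_M\le CL\|\lambda\|_M$. If the constraints are regular, there is $\psi\in\Lambda$ with
\[
\cC_L\lambda+\psi\in\tL,\qquad\|\psi\|_M+\|E\psi\|_M\le CL^{-1}\|\lambda\|_M .
\]
\end{lemma}

A function that is almost orthogonal to its truncations is small in the weaker norm that appears in \eqref{lot}.

\begin{lemma}\label{l:hole}
There is a constant $\eta\in(0,1/16]$ with the following property. Let $\lambda\in\tL$, $0<\gamma\le1$ and $A>0$ satisfy
\begin{equation}\label{hyp}
|a(\lambda,J\cC_L\lambda)|\le A(L^{-1}+\gamma L)\|\lambda\|_M^2\qquad\text{for all }L\ge L_0 .
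\end{equation}
Then $\epsilon^{-1}|\lambda|_0\le C\gamma^{2\eta}\|\lambda\|_M$, where $C$ also depends on $A$.
\end{lemma}

\subsection{Upper, lower and pseudospectral bounds}
The first bounds come from the usual BDDC identities (cf.~\cite{TL,LZ2}), with $J$ inserted.

\begin{lemma}\label{l:bounds}
We have $\|T\|_M\le C\ell^2$, and $\|(T+s)^{-1}\|_M\le C/(1+s)$ for all $s\ge0$.
\end{lemma}

\begin{proof}
Let $u$ and $w$ be as in \eqref{Tw}. The choice $\mu=w$ in \eqref{TwJ} gives
\begin{equation}\label{ww}
\|w\|_M^2=\re a(u,JTu)\le C\|u\|_M\|Tu\|_M .
\end{equation}
Since $\|Tu\|_M\le C\ell\|w\|_M$ by Lemma~\ref{l:avg}, the first bound follows. The choice $\mu=u$ gives $\|u\|_M^2=\re a(w,Ju)$, so $\|u\|_M\le C\|w\|_M$. Therefore
\[
c(1+s)\|u\|_M^2\le\|w\|_M^2+s\|u\|_M^2=\re a(u,J(T+s)u)\le C\|u\|_M\|(T+s)u\|_M .\qedhere
\]
\end{proof}

We use the pseudospectrum at level one,
\[
\mathcal P(T)=\{z\in\mathbb C:\ \|(T-z)u\|_M\le1\text{ for some }u\text{ with }\|u\|_M=1\}.
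\]
Outside this set $\|(z-T)^{-1}\|_M\le1$. Let $\Sigma_1=\{z:\re z\ge0\}$ and $\Sigma_2=[0,\infty)$.

\begin{lemma}\label{l:pseudo}
Let $\nu=1$, or let $\nu=2$ and the constraints be regular. There are a constant $A\ge1$ and a number $\kappa$ with $1\le\kappa\le C\ell^2$ such that every $z\in\mathcal P(T)$ satisfies
\begin{equation}\label{incl}
|z|\le\kappa,\qquad\text{and}\qquad
\dist(z^{-1}-\kappa^{-1},\Sigma_\nu)\le A|z|^{-1-\eta}\quad\text{if }|z|>A .
\end{equation}
\end{lemma}

Thus the large part of $\mathcal P(T)$ lies near the disc with diameter $[0,\kappa]$ if $\nu=1$, and near the segment $[0,\kappa]$ if $\nu=2$.

\begin{proof}
Let $\|u\|_M=1$ and $\|Tu-zu\|_M\le1$. Then $|z|\le\|T\|_M+1\le C\ell^2$. We take $\kappa=C_0\ell^2$ with a sufficiently large constant $C_0$, and we may assume that $|z|$ exceeds a large constant.

Let $w$ be given by \eqref{Tw}. By \eqref{TwJ}, $a(w,Jw)=\bar z\,a(u,Ju)+O(1)$. By \eqref{coer}, $|a(\lambda,J\lambda)|\simeq\|\lambda\|_M^2$ for every $\lambda$. Hence
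\begin{equation}\label{sizes}
\|w\|_M^2\simeq|z|,\qquad\|Tu\|_M\simeq|z| .
\end{equation}
Since $Tu=Ew$ lies in the range of $\cH$, Lemma~\ref{l:trunc} and \eqref{sizes} give
\[
|a(Tu,J\cC_LTu)|=|a(Tu,JE\cC_Lw)|\le CL\|Tu\|_M\|w\|_M\le CL|z|^{-\frac12}\|Tu\|_M^2 .
\]
Lemma~\ref{l:hole} with $\gamma=|z|^{-1/2}$ shows that $\epsilon^{-1}|Tu|_0\le C|z|^{1-\eta}$. As $\epsilon^{-1}|Tu-zu|_0\le C$, it follows that $\epsilon^{-1}|u|_0\le C|z|^{-\eta}$. Then $a(u,u)=1+O(|z|^{-\eta})$ by \eqref{lot}, and \eqref{Tw} yields
\begin{equation}\label{aww}
a(w,w)=a(u,Tu)=\bar z\,a(u,u)+O(1)=\bar z+O(|z|^{1-\eta}).
\end{equation}

Let $\nu=1$. We combine Lemma~\ref{l:avg}, the first part of \eqref{lot}, \eqref{sizes} and \eqref{aww} to obtain
\[
c|z|^2\le\ell|z|+\ell^2\re a(w,w)\le\ell|z|+\ell^2\re z+C\ell^2|z|^{1-\eta}.
\]
Divide by $\ell^2|z|^2$ and use $\ell^{-1}\le C|z|^{-1/2}$. This gives $\re z^{-1}\ge c\ell^{-2}-C|z|^{-1-\eta}$, which proves \eqref{incl} if $C_0\ge1/c$.

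Let $\nu=2$, and let $\psi$ be given by Lemma~\ref{l:trunc} for $\lambda=w$. Testing \eqref{TwJ} with $\cC_Lw+\psi$, we find
\begin{align*}
|a(w,J\cC_Lw)|&=|a(u,JE(\cC_Lw+\psi))-a(w,J\psi)|\\
&\le CL\|w\|_M+CL^{-1}\|w\|_M^2\le C(L^{-1}+L|z|^{-\frac12})\|w\|_M^2 .
\end{align*}
Lemma~\ref{l:hole} and \eqref{lot} now give $a(w,w)=\|w\|_M^2+O(|z|^{1-\eta})$. By \eqref{aww}, $z$ is within $C|z|^{1-\eta}$ of a positive number, and so $\bigl|z-|z|\bigr|\le C|z|^{1-\eta}$. Thus $\bigl|z^{-1}-|z|^{-1}\bigr|\le C|z|^{-1-\eta}$. Since $|z|^{-1}-\kappa^{-1}\in\Sigma_2$, \eqref{incl} follows.
\end{proof}

The last lemma does not involve the discretization.

\begin{lemma}\label{l:poly}
Let $T$ be an operator on a finite-dimensional complex Hilbert space. Let $\nu\in\{1,2\}$, $A,\kappa\ge1$ and $0<\eta<1$. Suppose that $\|(T+s)^{-1}\|\le A$ for all $s\ge0$, and that \eqref{incl} holds on $\mathcal P(T)$. Then there is a polynomial $q$ with
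\[
q(0)=1,\qquad\|q(T)\|\le\tfrac14,\qquad\deg q\le C(A,\eta)\,\kappa^{1/\nu}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{t:main}]
The norm bounds are contained in Lemma~\ref{l:bounds}. By Lemmas~\ref{l:bounds} and~\ref{l:pseudo}, after increasing $A$ if necessary, Lemma~\ref{l:poly} applies with $\nu=1$ in case (a) and $\nu=2$ in case (b). The operator $T$ is real and the norm is invariant under conjugation. Replacing the coefficients of $q$ by their real parts therefore does not increase $\|q(T)\|_M$. Let $m_*=\deg q$. GMRES minimizes the residual over all real polynomials of degree at most $m$ with value $1$ at the origin. Comparison with $q^{\lfloor m/m_*\rfloor}$ gives \eqref{rate}, and comparison with $q$ gives the statement on restarts.
\end{proof}

\begin{remark}
For $k\ge1$ and regular constraints that satisfy Assumption~\ref{a:con}, the theorem gives
\[
m_*\le C\begin{cases}
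1+\log(H/h),&H\le\beta^{1/4},\\
1+\log(\beta^{1/4}/h),&h\le\beta^{1/4}\le H,\\
1,&\beta^{1/4}\le h.
\end{cases}
\]
In the last two cases one may take $X_\cE=\{0\}$. Both advection fields in the experiments of \cite{LZ2} are polynomial, so part (b) applies to those discrete problems. In some of them $H\beta^{-1/2}$ exceeds $10^3$.
\end{remark}

\begin{remark}
For $u\in\cH\hL$, \eqref{equiv} and \eqref{Hb}, the latter applied to the extension by zero, give $c\epsilon^{-1}h^{1/2}\|u\|_\Gamma\le\|u\|_M\le Ch^{-1/2}\|u\|_\Gamma$. Hence GMRES in the $L^2(\Gamma)$ inner product satisfies \eqref{rate} in the $L^2(\Gamma)$ norm with an extra factor $C\epsilon/h$.
\end{remark}

\section{Proof of lemmas}\label{s:proofs}

We now prove Lemmas~\ref{l:elem}, \ref{l:coarse}, \ref{l:star}, \ref{l:trunc}, \ref{l:hole} and~\ref{l:poly}, and then Proposition~\ref{p:sharp}.

\subsection{Proof of Lemma~\ref{l:elem}}
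\begin{proof}
Let $P$ be the $L^2(K)$ projection onto $P^{k-1}(K)$, with $P=0$ if $k=0$. For a scalar unknown $v$, write $m=m_K\hat v$ and $|v|_b^2=b_K(v,v)$.

\emph{Step 1: local estimates.} We claim that
\begin{equation}\label{F1}
\|Gv\|_K\simeq|\hat v|_{1,K}+h^{-1}\|P(v^\circ-m)\|_K .
\end{equation}
Both sides are seminorms of $(Pv^\circ,\hat v)$, and $Gv=0$ if the right side vanishes. Conversely, let $Gv=0$. If $k=0$, then $\sum_e|e|\,\hat v|_e\,\bn_e=0$, which on a simplex forces $\hat v$ to be constant. If $k\ge1$, then
\[
(\nabla Pv^\circ,\mathbf q)_K+\langle\hat v-Pv^\circ,\mathbf q\cdot\bn\rangle_{\partial K}=0\qquad\forall\mathbf q\in[P^k(K)]^d .
\]
The normal traces of $\mathbf q$ and its moments against $\nabla P^{k-1}(K)$ are independent degrees of freedom of the Brezzi--Douglas--Marini element \cite[Section 2.3]{BBF}. So $Pv^\circ$ is constant and equals $\hat v$. The two seminorms thus have the same kernel, and \eqref{F1} follows by scaling and shape regularity.

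Next, for any face $e$ of $K$,
\begin{equation}\label{F2}
\|g\|_K\le Ch^{\frac12}\|g\|_e\qquad\text{if }g\in P^k(K)\text{ and }Pg=0 .
\end{equation}
Indeed, if $g=0$ on $e$, then $g=\phi g'$, where $\phi$ is the barycentric coordinate that vanishes on $e$ and $g'\in P^{k-1}(K)$. Then $\int_K\phi|g'|^2=(g,g')_K=0$, so $g=0$. Scaling gives \eqref{F2}.

Take $g=(I-P)(v^\circ-m)$ and a face $e$ on which $\sigma\ge\sigma_0$. On $e$ we have $g=(v^\circ-\hat v)+(\hat v-m)-P(v^\circ-m)$, so $\|g\|_e\le C|v|_b$ by \eqref{F1}. By \eqref{F1} and \eqref{F2},
\begin{equation}\label{F3}
\|v^\circ-m\|_K\le Ch^{\frac12}|v|_b .
\end{equation}

\emph{Step 2: continuity.} We have $2c_K(v,w)=Z(v,w)-\overline{Z(w,v)}$, where
\[
Z(v,w)=(\bz\cdot\nabla v^\circ,w^\circ)_K+\langle\bz\cdot\bn(\hat v-v^\circ),w^\circ\rangle_{\partial K}.
\]
If $\bz$ is replaced by its mean $\bz_K$ over $K$, then $Z(v,w)$ becomes $(Gv,\bz_Kw^\circ)_K$. Since $|\bz-\bz_K|\le Ch$, inverse inequalities bound the error by $C(\|v^\circ-m\|_K+h|\hat v|_{1,K})\|w^\circ\|_K$. With \eqref{F1} and \eqref{F3} we obtain
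\begin{equation}\label{F4}
|c_K(v,w)|\le C\bigl(|v|_b\|w^\circ\|_K+\|v^\circ\|_K|w|_b\bigr).
\end{equation}
As $\beta\le\beta_0$, it follows that $|\cB_K(\bv,\bw)|\le C\|\bv\|_{\beta,K}\|\bw\|_{\beta,K}$. Now \eqref{coer} and the first part of \eqref{lot} follow from \eqref{rot}, \eqref{aK} and \eqref{F1}. The same formulas give
\begin{equation}\label{qo}
\|\lambda\|_{M,K}\le C\|(\bw^\circ,\lambda)\|_{\beta,K}\qquad\forall\bw^\circ\in[P^k(K)]^2 .
\end{equation}

\emph{Step 3: norm equivalence.} By \eqref{F1}, the choices $\bw^\circ=m_K\lambda$ and $\bw^\circ=0$ in \eqref{qo} bound $\|\lambda\|_{M,K}$ by $C(|\lambda|_{1,K}+\beta^{-1/4}|\lambda|_{0,K})$ and by $C(|\lambda|_{1,K}+h_k^{-1}|\lambda|_{0,K})$, respectively. This is the upper bound in \eqref{equiv}.

For the lower bound let $\bv=(U\lambda,\lambda)$. By \eqref{F1}, $|\lambda|_{1,K}\le C|\bv|_b$. Also $\|m_K\lambda\|_K\le\|U\lambda\|_K+Ch_k|\bv|_b$, by \eqref{F1} if $k\ge1$ and by \eqref{F3} if $k=0$. Hence
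\[
|\lambda|_{0,K}\le h|\lambda|_{1,K}+C\|m_K\lambda\|_K\le C\epsilon\|\lambda\|_{M,K}.
\]

\emph{Step 4: the lower order terms.} By \eqref{F4},
\[
\bigl|a_K(\lambda,\lambda)-\|\lambda\|_{M,K}^2\bigr|\le C\beta^{-\frac14}\|U\lambda\|_K\|\lambda\|_{M,K}.
\]
It remains to prove that
\begin{equation}\label{Ub}
\beta^{-\frac14}\|U\lambda\|_K\le C\epsilon^{-1}|\lambda|_{0,K}.
\end{equation}
We know that $\|\lambda\|_{M,K}\le Ch^{-1}|\lambda|_{0,K}$. This proves \eqref{Ub} if $\epsilon=h$. Together with \eqref{F1}, it also gives $\|PU\lambda\|_K\le C|\lambda|_{0,K}$.

Let $\mathbf g=(I-P)U\lambda$ and $\bw=(\mathbf g,0)$. By the definition of $U$,
\[
\cB_K(\bw,J\bw)=-\cB_K((PU\lambda,\lambda),J\bw).
\]
On the right, the gradient terms vanish because $G\bw=0$, and the terms with $\beta^{-1/2}$ vanish by orthogonality. Inverse inequalities bound the other terms by $Ch^{-1}|\lambda|_{0,K}\|\mathbf g\|_K$. Using \eqref{rot} and \eqref{F2} on the left, we get
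\[
(h^{-1}+\beta^{-\frac12})\|\mathbf g\|_K\le Ch^{-1}|\lambda|_{0,K}.
\]
Thus $\|U\lambda\|_K\le C|\lambda|_{0,K}$, which is \eqref{Ub} if $\epsilon=\beta^{1/4}$. In the remaining case $k=0$ and $\epsilon=h^{1/2}$. Then $U\lambda=\mathbf g$, and \eqref{Ub} follows from $h^{-1}+\beta^{-1/2}\ge2h^{-1/2}\beta^{-1/4}$.
\end{proof}

\subsection{Auxiliary estimates}
We pass between traces and $H^1$ functions with two standard operators. For $f\in\prod_iH^1(\Omega_i)$, let $\Pi f$ be given by the means of $f$ over the element faces, taken in each subdomain separately. The trace and Poincar\'e inequalities on $K$ give
\begin{equation}\label{Pi}
|\Pi f|_{1,K}+h^{-\frac12}\|f-\Pi f\|_{\partial K}\le C\|\nabla f\|_K,\qquad
|\Pi f|_{0,K}\le C(\|f\|_K+h\|\nabla f\|_K).
\end{equation}
In particular, $\|\Pi f\|_{*,K}\le C(\|\nabla f\|_K+\|f/r_*\|_K)$.

Conversely, let $\lambda$ be a piecewise $P^k$ trace on $\overline\Omega_i$, not necessarily zero on $\partial\Omega$. Let $\lambda^c\in H^1(\Omega_i)$ be piecewise linear, with value at each vertex equal to the average of $m_K\lambda$ over the elements of $\Omega_i$ at that vertex. These elements are connected through faces. If $K$ and $K'$ share a face, then $|m_K\lambda-m_{K'}\lambda|\le Ch^{1-d/2}(|\lambda|_{1,K}+|\lambda|_{1,K'})$. Hence
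\begin{equation}\label{osw}
\|\nabla\lambda^c\|_K+h^{-\frac12}\|\lambda-\lambda^c\|_{\partial K}\le C|\lambda|_{1,\mathcal N(K)},\qquad
\|\lambda^c\|_K\le C|\lambda|_{0,\mathcal N(K)},
\end{equation}
where $\mathcal N(K)$ consists of the elements of $\Omega_i$ that touch $K$. By Assumption~\ref{a:sub}, the scaled trace and Poincar\'e inequalities hold uniformly on the subdomains. Applied to $\lambda^c$, whose mean over $\Omega_i$ we call $m$, they give
\begin{align}
\|\lambda\|_{\partial\Omega_i}^2&\le C\bigl(H^{-1}|\lambda|_{0,\Omega_i}^2+|\lambda|_{0,\Omega_i}|\lambda|_{1,\Omega_i}\bigr),\label{trace}\\
H^{-1}|\lambda-m|_{0,\Omega_i}+H^{-\frac12}\|\lambda-m\|_{\partial\Omega_i}&\le C|\lambda|_{1,\Omega_i}.\label{poin}
\end{align}

On a coarse simplex $D$ with vertices $V_0,\dots,V_d$ we use the coordinates
\begin{equation}\label{coord}
x(s,\alpha,\omega)=\frac sH\,\alpha+\Bigl(1-\frac sH\Bigr)\omega,\qquad
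\alpha\in[V_0,V_1],\quad\omega\in\operatorname{conv}\{V_2,\dots,V_d\}.
\end{equation}
Here $s=H(\phi_0+\phi_1)$ and $|\partial_sx|\le1$. Let $d\alpha$ and $d\omega$ be the uniform probability measures. For $s\le H/2$ the volume element is $\simeq H^{d-2}s\,ds\,d\alpha\,d\omega$, and the surface element on the faces $\alpha=V_0$ and $\alpha=V_1$ is $\simeq H^{d-2}ds\,d\omega$. Considering all orderings of the vertices, we find
\begin{equation}\label{meas}
|D\cap\{r\le s\}|\le Cs^2H^{d-2},\qquad|\partial D\cap\{r\le s\}|\le CsH^{d-2}.
\end{equation}

The next lemma is a localized form of the logarithmic inequalities of substructuring theory \cite{DSW}. Its right side contains no gradients from shells much deeper than $\cS_j$.

\begin{lemma}\label{l:shell}
There is a constant $j_0$ such that every piecewise $P^k$ trace $\lambda$ on $\overline\Omega_i$ satisfies
\[
\sum_{K\in\cS_j,\ K\subset\overline\Omega_i}r_K^{-2}|\lambda|_{0,K}^2\le C\rho^{-2}|\lambda|_{0,\Omega_i}^2+Cj\sum_{t_K\le j+j_0,\ K\subset\overline\Omega_i}|\lambda|_{1,K}^2\qquad(j\ge1).
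\]
Moreover, the elements of $\cS_j$ in $\Omega_i$ have total volume at most $C4^{-j}H^d$.
\end{lemma}

\begin{proof}
We first show that, for $f\in H^1(D)$ and $L\ge1$,
\begin{equation}\label{shell}
\int_{D\cap\{L\le t\le L+1\}}\frac{|f|^2}{r_*^2}\le C\rho^{-2}\|f\|_D^2+CL\int_{D\cap\{t\le L+2\}}|\nabla f|^2 .
\end{equation}
For $L\le3$ this is clear, because $r_*\ge\rho/8$ on the domain of integration. Let $L>3$ and $s_L=2^{1-L}\rho<\rho/4$. On that domain $r\le s_L$ and $r_*\ge s_L/2$. By density and symmetry, we may take $f$ smooth and consider only the part where $r=H(\phi_0+\phi_1)$.

Let $x(s,\alpha,\omega)$ lie in this part, so that $s\le s_L$. When the first coordinate increases from $s$ to at most $\rho/2$, no barycentric coordinate decreases by more than a factor $2$. Hence $t\le L+2$ along this path. Put $g=|\nabla f|\mathbf 1_{\{t\le L+2\}}$. Integrate along the path up to a point $s''\in[\rho/4,\rho/2]$, apply the Cauchy--Schwarz inequality with weight $s'$, and average over $s''$. This gives
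\[
|f(x(s,\alpha,\omega))|^2\le C\int_0^{\rho/2}\Bigl(\rho^{-2}|f|^2+\log\frac\rho s\;g^2\Bigr)(x(s',\alpha,\omega))\,s'\,ds' .
\]
Multiply by $s_L^{-2}H^{d-2}s$ and integrate in $s$, $\alpha$ and $\omega$. Since $s_L^{-2}\int_0^{s_L}s\log(\rho/s)\,ds\le CL$, we obtain \eqref{shell}.

By \eqref{osw} and $r_K\ge h$, we have $r_K^{-1}|\lambda|_{0,K}\le C\|\lambda^c/r_*\|_K+C|\lambda|_{1,\mathcal N(K)}$. By \eqref{osc}, the elements of $\cS_j$ are covered by a bounded number of sets $\{L\le t\le L+1\}$ with $L\le j+C$. Applying \eqref{shell} to $\lambda^c$, and then \eqref{osw} and \eqref{osc}, proves the first statement. The second is the case $\lambda=1$.
\end{proof}

\subsection{Proof of Lemma~\ref{l:coarse}}
\begin{proof}
If $\epsilon\le H$, then $\rho=\epsilon$. We take $I_0=0$, and \eqref{D2} follows from Lemma~\ref{l:shell} and \eqref{equiv}.

Let $\epsilon>H$. Then $\rho=H$, and by Assumption~\ref{a:con} the two values of $\lambda\in\tL$ on each $\cE$ have the same mean. Fix one subdomain face of each $\Omega_i$, and let $m_i$ be the mean of $\lambda$ over it. By \eqref{poin}, the means of $\lambda^{(i)}$ over any two unions of coarse faces in $\partial\Omega_i$ differ by at most $CH^{1-d/2}|\lambda|_{1,\Omega_i}$. Consequently
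\begin{align*}
H^{\frac d2-1}|m_i-m_{i'}|&\le C|\lambda|_{1,\Omega_i\cup\Omega_{i'}}&&\text{if $\Omega_i$ and $\Omega_{i'}$ share a face},\\
H^{\frac d2-1}|m_i|&\le C|\lambda|_{1,\Omega_i}&&\text{if $\Omega_i$ has a coarse face on $\partial\Omega$}.
\end{align*}
Also $|\lambda-m_i|_{0,\Omega_i}\le CH|\lambda|_{1,\Omega_i}$, and therefore $H^{d/2}|m_i|\le C\epsilon\|\lambda\|_{M,\Omega_i}$.

Let $f$ be continuous and piecewise linear on $\cT_H$ and zero on $\partial\Omega$. At each interior coarse vertex let $f=m_i$, for a fixed subdomain $\Omega_i$ at that vertex. The coarse simplices at a vertex are connected through faces, and at a boundary vertex one of them has a face on $\partial\Omega$. Chaining the estimates above gives
\[
\sum_iH^dQ_i^2\le C\|\lambda\|_M^2,\qquad
Q_i:=\|\nabla f\|_{L^\infty(\Omega_i)}+H^{-1}\|f-m_i\|_{L^\infty(\Omega_i)}+\epsilon^{-1}\|f\|_{L^\infty(\Omega_i)}.
\]
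Set $I_0\lambda=\Pi f$. It depends only on the means of $\lambda$ over subdomain faces, so $I_0E=I_0$. For $K\subset\overline\Omega_i$ we have
\[
\|\Pi f\|_{M,K}^2+H^{-2}|\Pi f-m_i|_{0,K}^2\le C|K|Q_i^2 .
\]
The volume bound in Lemma~\ref{l:shell} now gives \eqref{D1}. For \eqref{D2}, write $v=(\lambda-m_i)-(\Pi f-m_i)$ on $\Omega_i$. The first term is estimated by Lemma~\ref{l:shell}. Since $r_K^{-2}\le C4^jH^{-2}$ on $\cS_j$, the second contributes at most $CH^dQ_i^2$. Summing over $i$ completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{l:star}}
\begin{proof}
Let $F\subset\Gamma$ be a face of a coarse simplex $D$, numbered so that $F=\{\phi_0=0\}$. Put
\[
\phi_F=\min_{j\ge1}\phi_j,\qquad\theta_F=\frac{\phi_F}{\max\{\phi_F+\phi_0,\,h/H\}} .
\]
Then $0\le\theta_F\le1$. Moreover $\theta_F=\min\{1,r/h\}$ on $F$, and $\theta_F=0$ on the other faces of $D$. Since $H(\phi_F+\phi_0)\ge r$, we have $|\nabla\theta_F|\le C/\max\{r,h\}\le C/r_*$.

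Let $A_F$ be the affine map of $D$ onto its neighbor across $F$ that fixes $F$ pointwise. It preserves $r$, and it and its inverse have bounded derivatives. With $v^c$ defined in each subdomain as in \eqref{osw}, let
\[
f=\frac12\sum_{F\subset\partial D\cap\Gamma}\theta_F\,(v^c\circ A_F-v^c)\qquad\text{on each }D.
\]
This function vanishes on all coarse faces outside $\Gamma$. So $f\in\prod_iH^1(\Omega_i)$ and $\Pi f\in\Lambda$. By \eqref{Pi}, \eqref{osw} and \eqref{osc},
\begin{equation}\label{fb}
\|\Pi f\|_*^2\le C\sum_i\bigl(\|\nabla f\|_{\Omega_i}^2+\|f/r_*\|_{\Omega_i}^2\bigr)
\le C\sum_i\bigl(\|\nabla v^c\|_{\Omega_i}^2+\|v^c/r_*\|_{\Omega_i}^2\bigr)\le C\|v\|_*^2 .
\end{equation}

Let $\mu\in\Lambda$ equal $Ev-v-\Pi f$ on $\Gamma$ and zero on all other element faces. Consider a face $e\subset\Gamma$ shared by $K\subset\overline\Omega_i$ and $K'\subset\overline\Omega_{i'}$, and write $[v]=v^{(i')}-v^{(i)}$. On $e$,
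\[
\mu^{(i)}=\tfrac12[v-v^c]+\tfrac12(1-r/h)_+[v^c]+(f-\Pi f)^{(i)}.
\]
The middle term vanishes unless $r_K\le Ch$. By \eqref{osw}, an inverse inequality and \eqref{Pi},
\[
h^{-\frac12}\|\mu^{(i)}\|_e\le C\|v\|_{*,\mathcal N(K)\cup\mathcal N(K')}+C\|\nabla f\|_K .
\]
With \eqref{fb} this gives $\|\mu\|_*\le Ch^{-1}|\mu|_0\le C\|v\|_*$. Since $Ev=\cH(v+\Pi f+\mu)$, the lemma follows from \eqref{Hb}.
\end{proof}

\subsection{Proof of Lemma~\ref{l:trunc}}
We first show that regular constraints can be restored at small cost. This is the only step that uses Definition~\ref{d:reg}.

\begin{lemma}\label{l:corr}
Let the constraints be regular and let $\ell\ge\ell_0$, where $\ell_0$ is a sufficiently large constant. For every $\mu\in\Lambda$ there is $\psi\in\Lambda$ such that $\mu-\psi\in\tL$ and
\[
\|\psi\|_*^2\le C\rho^{-1}\sum_i\|\mu^{(i)}\|_{\partial\Omega_i}^2 .
\]
\end{lemma}

\begin{proof}
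We treat the real and imaginary parts of both components separately. Fix $\cE\subset\partial\Omega_i\cap\partial\Omega_{i'}$, and write $|g|_\infty=\|g\|_{L^\infty(\cE)}$ for $g\in X_\cE$.

By regularity, $|g|\ge|g|_\infty/2$ on a subset of $\cE$ of measure at least $cH^{d-1}$. By \eqref{meas}, $r\ge c'H$ on at least half of this subset. The function $gr/H$ vanishes on the boundaries of the coarse faces, so it is Lipschitz on each element face with constant $C|g|_\infty/H$. Therefore
\[
\int_\cE g\,\Pi(gr/H)\ge(c-Ch/H)H^{d-1}|g|_\infty^2\ge\tfrac c2H^{d-1}|g|_\infty^2,
\]
because $h/H\le2^{1-\ell_0}$. Hence there is a unique $g\in X_\cE$ with
\[
\int_\cE g'\,\Pi(gr/H)=\int_\cE g'(\mu^{(i)}-\mu^{(i')})\qquad\forall g'\in X_\cE,
\]
and it satisfies $H^{d-1}|g|_\infty^2\le C\|\mu^{(i)}-\mu^{(i')}\|_\cE^2$.

Let $F=\{\phi_0=0\}\subset\cE$ be a face of $D\subset\overline\Omega_i$. Extend $g|_F$ to $D$ without increasing its maximum modulus or its Lipschitz constant. Put $f_F=g\,\phi_F\,(1-H\phi_0/\rho)_+$ on $D$, and $f_F=0$ elsewhere. This function equals $gr/H$ on $F$ and vanishes on the other faces of $D$. Since $\phi_F\le r/H\le r_*/\rho$, we have $|\nabla f_F|+|f_F|/r_*\le C|g|_\infty/\rho$. The support of $f_F$ has volume at most $C\rho H^{d-1}$. Thus $\|\Pi f_F\|_*^2\le C\rho^{-1}H^{d-1}|g|_\infty^2$.

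Take $\psi=\sum_\cE\sum_{F\subset\cE}\Pi f_F$, using one side of each $\cE$. Each subdomain carries a bounded number of terms, so $\psi$ has both properties.
\end{proof}

We now fix $L_0\ge\max\{1,j_0\}$ larger than the bound for $|t-t_K|$ in \eqref{osc}. For regular constraints we also require $L_0\ge\ell_0$. In the next two proofs, $\lambda\in\tL$ is normalized by $\|\lambda\|_M=1$, and
\[
v=\lambda-I_0\lambda,\qquad\cF(L)=\sum_{t_K\le L}\|\lambda\|_{M,K}^2\le1 .
\]
Let $L\ge L_0$ and $\chi_K=\chi_L(t_K)$. On $\partial K$ write
\begin{equation}\label{split}
\chi v=\chi_Kv+\delta_K,\qquad\text{so that}\qquad
\cC_L\lambda=\chi_K\lambda+(1-\chi_K)I_0\lambda+\delta_K .
\end{equation}
On $\partial K$ we have $\chi=\chi_K=1$ if $t_K\le L$, and $\chi=\chi_K=0$ if $t_K>4L$. Thus $\delta_K=0$ unless $L<t_K\le4L$. By \eqref{osc}, $|\chi-\chi_K|\le Ch/(Lr_K)$, and so $\|\delta_K\|_{*,K}\le CL^{-1}r_K^{-1}|v|_{0,K}$. Summing \eqref{D2} over $j\le4L$ gives
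\begin{equation}\label{comm}
\sum_K\|\delta_K\|_{*,K}^2\le C\bigl(L^{-1}+\cF(5L)\bigr).
\end{equation}
From \eqref{D2} we also obtain
\begin{equation}\label{tail}
\rho^{-2}\sum_{t_K>L}|v|_{0,K}^2\le C\sum_{j>L-1}j\,4^{-j}\le C2^{-L}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{l:trunc}]
The identity on $\Gamma$ holds because $I_0E=I_0$ and because $\chi$ and $I_0\lambda$ are single-valued. By \eqref{split}, \eqref{comm} and \eqref{D2},
\[
\|\chi v\|_*^2\le2\sum_{t_K\le4L}\|v\|_{*,K}^2+C\le CL^2 .
\]
Since $E\cC_L\lambda=\cH I_0\lambda+E(\chi v)$, Lemma~\ref{l:star} gives $\|E\cC_L\lambda\|_M\le CL$.

Now let the constraints be regular. If $L\ge\ell$, then $\chi=1$ and we take $\psi=0$. Otherwise $\ell>\ell_0$, and we apply Lemma~\ref{l:corr} to $\mu=\lambda-\cC_L\lambda=(1-\chi)v$. Then $\cC_L\lambda+\psi=\lambda-(\mu-\psi)\in\tL$. We have $|\mu|_1\le C$ by \eqref{split} and \eqref{comm}, and $\rho^{-1}|\mu|_0\le C2^{-L/2}$ by \eqref{tail}. With \eqref{trace} and $\rho\le H$,
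\[
\|\psi\|_*^2\le C\bigl(\rho^{-2}|\mu|_0^2+\rho^{-1}|\mu|_0|\mu|_1\bigr)\le C2^{-L/2}\le CL^{-2}.
\]
Finally, $\|\psi\|_M+\|E\psi\|_M\le C\|\psi\|_*$ by Lemma~\ref{l:star}.
\end{proof}

\subsection{Proof of Lemma~\ref{l:hole}}
\begin{proof}
By \eqref{split} and \eqref{coer},
\[
\re a(\lambda,J\cC_L\lambda)=\sum_K\chi_K\|\lambda\|_{M,K}^2+\re\sum_K(1-\chi_K)a_K(\lambda,JI_0\lambda)+\re\sum_Ka_K(\lambda,J\delta_K).
\]
The first sum is at least $\cF(L)$. The second has modulus at most $C2^{-L}$, by \eqref{D1}. The third involves only elements with $L<t_K\le4L$. By \eqref{comm} and Young's inequality, its modulus is at most
\[
C\bigl(\cF(5L)-\cF(L)\bigr)^{\frac12}\bigl(L^{-1}+\cF(5L)\bigr)^{\frac12}
\le C_1\bigl(\cF(5L)-\cF(L)\bigr)+\tfrac12\bigl(L^{-1}+\cF(5L)\bigr).
\]
We use \eqref{hyp} and move $C_1\cF(L)$ to the left side. The result is
\begin{equation}\label{fill}
\cF(L)\le\vartheta\,\cF(5L)+C(L^{-1}+\gamma L)\quad(L\ge L_0),\qquad\vartheta=\frac{C_1+1/2}{C_1+1}<1 .
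\end{equation}

Define $\eta$ by $16\eta=\min\{1,\log_5(1/\vartheta)\}$, and set $L=\gamma^{-1/4}$. If $L<L_0$, the assertion follows from \eqref{equiv}. Otherwise let $n=\lfloor\log_5L\rfloor$, and apply \eqref{fill} at $L,5L,\dots,5^{n-1}L$. These points lie in $[L,L^2]$, so the last term in \eqref{fill} is at most $C/L$ each time. Hence
\[
\cF(L)\le\vartheta^n+C/L\le CL^{-16\eta}.
\]
On the elements with $t_K>L$ we write $\lambda=I_0\lambda+v$ and use \eqref{D1}, \eqref{tail} and $\rho\le\epsilon$. Altogether,
\[
\epsilon^{-2}|\lambda|_0^2\le C\cF(L)+C2^{-L}\le CL^{-16\eta}=C\gamma^{4\eta}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{l:poly}}
\begin{proof}
We first construct a polynomial that equals $1$ at a negative point, and then move that point to the origin. Let $B=(9A)^{1/\eta}$ and
\begin{gather*}
\cD=\{\xi=x+\mathrm iy:\ x\ge B(1+|y|)^{1-\eta}\},\\
W=\frac1{2\pi}\int_{\partial\cD}8|\xi|\exp\Bigl(8x-\sin\frac{\pi\eta}4\;|\xi|^{1-\eta/2}\Bigr)|d\xi| .
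\end{gather*}
The integral is finite because $x=O(|\xi|^{1-\eta})$ on $\partial\cD$. Fix $\xi_0\ge1$ so large that $\exp(\xi_0)\ge5W$ and that, for every real $\xi'\ge\xi_0$, the disc $|\xi-\xi'|\le\xi'/2$ lies in the interior of $\cD$. The numbers $W$ and $\xi_0$ depend only on $A$ and $\eta$.

Let $n$ be the least integer with $n\ge2\xi_0$ and $n^\nu\ge2\kappa$. For $\re\xi>0$ define
\[
z(\xi)=\frac1{n^{-\nu}-\xi^{-\nu}},\qquad
\Psi(\xi)=\Bigl(\frac{n+\xi}{n-\xi}\Bigr)^n\exp\bigl(-\xi^{1-\eta/2}\bigr).
\]
In this half-plane $z(\xi)$ is injective, and its only pole is a simple one at $\xi=n$. Moreover $z(\xi_0)=-s_0$ with $0<s_0\le2\xi_0^\nu$.

\emph{Step 1: the resolvent on $\cD$.} Suppose that $z=z(\xi)\in\mathcal P(T)$ for some $\xi\in\cD\setminus\{n\}$. Then $|z|\le\kappa\le n^\nu/2$, so $|\xi|^{-\nu}=|z^{-1}-n^{-\nu}|\ge1/(2|z|)$. Hence $|z|\ge|\xi|^\nu/2\ge B/2>A$.

The number $-\xi^{-\nu}=z^{-1}-n^{-\nu}$ arises from $z^{-1}-\kappa^{-1}$ by adding a positive number, which does not increase the distance to $\Sigma_\nu$. Thus \eqref{incl} gives
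\[
x|\xi|^{-\nu-1}\le\dist(-\xi^{-\nu},\Sigma_\nu)\le A|z|^{-1-\eta}\le4A|\xi|^{-\nu-\eta}.
\]
The first inequality is an equality for $\nu=1$. For $\nu=2$ it holds because the distance is $|\xi|^{-2}$ if $|y|\le x$ and $2x|y||\xi|^{-4}$ otherwise. So $x\le4A|\xi|^{1-\eta}$. On the other hand, every point of $\cD$ satisfies
\[
2x\ge B^\eta(x^{1-\eta}+|y|^{1-\eta})\ge9A|\xi|^{1-\eta}.
\]
This contradiction shows that $\|(z(\xi)-T)^{-1}\|\le1$ on $\cD\setminus\{n\}$.

\emph{Step 2: a polynomial normalized at $-s_0$.} Near $\xi=n$, $1/z$ is a local coordinate. So $\Psi=q_0(z)+O(1/z)$ for a polynomial $q_0$ of degree $n$. For an operator or scalar $X$, the Neumann series shows that
\begin{equation}\label{integrand}
\Psi(\xi)\,(z(\xi)-X)^{-1}z'(\xi)
\end{equation}
has residue $-q_0(X)$ at $\xi=n$. For $X=T$ there is no other singularity in $\cD$, by Step 1. For $X=-s_0$ there is exactly one more, at $\xi_0$, with residue $\Psi(\xi_0)$. In both cases \eqref{integrand} decays faster than any power of $|\xi|$ in $\cD$, so the residue theorem applies on $\partial\cD$.

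On $\partial\cD$ we have $|\xi-n|\ge n/2$ and $|\xi-\xi_0|\ge\xi_0/2$. Hence $|\xi^\nu-n^\nu|\ge n^\nu/2$ and $|\xi^\nu-\xi_0^\nu|\ge1/2$, and
\begin{gather*}
\Bigl|\frac{n+\xi}{n-\xi}\Bigr|^n=\Bigl(1+\frac{4nx}{|n-\xi|^2}\Bigr)^{n/2}\le\exp(8x),\qquad
|z'(\xi)|=\frac{\nu n^{2\nu}|\xi|^{\nu-1}}{|\xi^\nu-n^\nu|^2}\le8|\xi|,\\
\Bigl|\frac{z'(\xi)}{z(\xi)+s_0}\Bigr|=\frac{\nu|\xi|^{\nu-1}(n^\nu-\xi_0^\nu)}{|\xi^\nu-n^\nu|\,|\xi^\nu-\xi_0^\nu|}\le8|\xi| .
\end{gather*}
Also $\re\xi^{1-\eta/2}\ge\sin(\pi\eta/4)|\xi|^{1-\eta/2}$. Integration over $\partial\cD$ therefore gives
\[
\|q_0(T)\|\le W,\qquad|q_0(-s_0)-\Psi(\xi_0)|\le W .
\]
Since $\Psi(\xi_0)\ge\exp(2\xi_0-\xi_0^{1-\eta/2})\ge5W$, the polynomial $q=q_0/q_0(-s_0)$ satisfies $q(-s_0)=1$ and $\|q(T)\|\le1/4$.

\emph{Step 3: moving the normalization point.} Suppose that $q(-s)=1$ and $\|q(T)\|\le1/4$, and let $0\le s'\le s$ with $s-s'\le1/(5A)$. The polynomial $g(z)=(1-q(z))/(z+s)$ satisfies $\|g(T)\|\le5A/4$. Put
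\[
\tilde q(z)=\bigl(1-(z+s')g(z)\bigr)^2=\bigl(q(z)+(s-s')g(z)\bigr)^2 .
\]
Then $\tilde q(-s')=1$, $\|\tilde q(T)\|\le1/4$ and $\deg\tilde q\le2\deg q$. Starting from $s_0$, we reach $s'=0$ in at most $\lceil10A\xi_0^2\rceil$ steps. The final degree is at most $C(A,\eta)\,n\le C(A,\eta)\,\kappa^{1/\nu}$.
\end{proof}

\subsection{Proof of Proposition~\ref{p:sharp}}
\begin{proof}
We use a logarithmic test function, as in the lower bounds for symmetric problems in \cite{BS}. Since $\|T\|_M\ge1/\|T^{-1}\|_M\ge c$, we may assume that $\ell$ is large.

Let $\mu=(\Pi(t-1),0)$ on $\Omega_i$, and $\mu=0$ on the other subdomains. We have $0\le t-1\le(\log_2(\rho/r))_+$ and $|\nabla t|\le Cr^{-1}\mathbf 1_{\{h<r<\rho\}}$. By \eqref{Pi} and \eqref{meas},
\[
\|\mu\|_M^2\le C\ell H^{d-2},\qquad\|\mu^{(i)}\|_{\partial\Omega_i}^2\le C\rho H^{d-2}.
\]
Lemmas~\ref{l:corr} and~\ref{l:star} provide $\psi$ with $\lambda=\mu-\psi\in\tL$ and $\|\psi\|_M^2+\|E\psi\|_M^2\le CH^{d-2}$.

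Let $D\subset\overline\Omega_{i'}$ be the coarse simplex in the statement, and let $v$ be the first component of $E\mu$ on $\Omega_{i'}$. Order the vertices so that, in the coordinates \eqref{coord}, the face $\alpha=V_0$ lies in $\partial\Omega_i$ and $\alpha=V_1$ is the other given face. Integration along the segments in $\alpha$, which have length at most $s$, gives
\[
H^{d-2}\int\!\!\int_h^{\rho/2}\bigl|v^c(x(s,V_0,\omega))-v^c(x(s,V_1,\omega))\bigr|^2\frac{ds}s\,d\omega\le C\|\nabla v^c\|_D^2\le C\|E\mu\|_M^2 .
\]
By \eqref{osw}, $h^{-1}\|v-v^c\|_{\partial\Omega_{i'}}^2\le C\|E\mu\|_M^2$, so $v^c$ may be replaced by $v$ on the left. On the second face $v=0$. On the first face $r_*\le s$ for $s\ge h$, and so $2v\ge\log_2(\rho/s)-C$ by \eqref{osc}. Thus $\|E\mu\|_M^2\ge c\ell^3H^{d-2}$ for large $\ell$, and $\|E\lambda\|_M\ge c\ell\|\lambda\|_M>0$.

Now take $u=E\lambda$ and let $w$ be given by \eqref{Tw}. By \eqref{TwJ} and \eqref{ww},
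\[
\|u\|_M^2=\re a(u,JE\lambda)=\re a(w,J\lambda)\le C\|T\|_M^{\frac12}\|u\|_M\|\lambda\|_M .
\]
Hence $\|T\|_M\ge c\ell^2$.
\end{proof}

\section{Concluding remarks}\label{s:end}

Under Assumptions~\ref{a:tau}--\ref{a:con}, the BDDC method of \cite{LZ1,LZ2} converges at a rate bounded independently of $\beta\in(0,\beta_0]$ and of the number of subdomains, with no smallness condition on $H$. A fixed residual reduction takes $O(\ell^2)$ iterations in general and $O(\ell)$ iterations for regular constraints.

The estimate concerns blocks of $m_*$ steps, and we do not claim that the field of values of $T$ excludes the origin. Proposition~\ref{p:sharp} shows that the norm bound is sharp, but it is not a lower bound for the number of iterations. The constants from Lemmas~\ref{l:hole} and~\ref{l:poly} are too large to predict actual counts. They also depend on $\|\bz\|_{W^{1,\infty}}$, so the analysis is not uniform in the advection-dominated limit. Problems with control or state constraints, as in \cite{AKR}, are not covered.

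\begin{thebibliography}{99}

\bibitem{AKR} H. Antil, K. L. A. Kirk and U. Rakhimov, \emph{A function-space framework for BDDC preconditioning in control- and state-constrained sparse optimal control}, arXiv:2609.09541, 2026.

\bibitem{BC} B. Beckermann and M. Crouzeix, \emph{Faber polynomials of matrices for non-convex sets}, arXiv:1310.1356, 2013.

\bibitem{BBF} D. Boffi, F. Brezzi and M. Fortin, \emph{Mixed Finite Element Methods and Applications}, Springer, 2013.

\bibitem{BLS} S. C. Brenner, S. Liu and L.-Y. Sung, \emph{Multigrid methods for saddle point problems: optimality systems}, J. Comput. Appl. Math. 372 (2020), 112733.

\bibitem{BS} S. C. Brenner and L.-Y. Sung, \emph{Lower bounds for nonoverlapping domain decomposition preconditioners in two dimensions}, Math. Comp. 69 (2000), 1319--1339.

\bibitem{Cai} X.-C. Cai, \emph{Additive Schwarz algorithms for parabolic convection-diffusion equations}, Numer. Math. 60 (1991), 41--61.

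\bibitem{CHSSZZ} G. Chen, W. Hu, J. Shen, J. R. Singler, Y. Zhang and X. Zheng, \emph{An HDG method for distributed control of convection diffusion PDEs}, J. Comput. Appl. Math. 343 (2018), 643--661.

\bibitem{CDGT} B. Cockburn, O. Dubois, J. Gopalakrishnan and S. Tan, \emph{Multigrid for an HDG method}, IMA J. Numer. Anal. 34 (2014), 1386--1425.

\bibitem{Doh} C. R. Dohrmann, \emph{A preconditioner for substructuring based on constrained energy minimization}, SIAM J. Sci. Comput. 25 (2003), 246--258.

\bibitem{DSW} M. Dryja, B. F. Smith and O. B. Widlund, \emph{Schwarz analysis of iterative substructuring algorithms for elliptic problems in three dimensions}, SIAM J. Numer. Anal. 31 (1994), 1662--1694.

\bibitem{EES} S. C. Eisenstat, H. C. Elman and M. H. Schultz, \emph{Variational iterative methods for nonsymmetric systems of linear equations}, SIAM J. Numer. Anal. 20 (1983), 345--357.

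\bibitem{HN} M. Heinkenschloss and H. Nguyen, \emph{Neumann--Neumann domain decomposition preconditioners for linear-quadratic elliptic optimal control problems}, SIAM J. Sci. Comput. 28 (2006), 1001--1028.

\bibitem{LZ1} S. Liu and J. Zhang, \emph{A balancing domain decomposition by constraints preconditioner for a hybridizable discontinuous Galerkin discretization of an elliptic optimal control problem}, arXiv:2504.02072, 2025.

\bibitem{LZ2} S. Liu and J. Zhang, \emph{Convergence analysis of a balancing domain decomposition method for an elliptic optimal control problem with HDG discretizations}, ESAIM Math. Model. Numer. Anal. 60 (2026), 981--1019. Numbering and constants are quoted from arXiv:2508.13997.

\bibitem{SSZ} J. Sch\"oberl, R. Simon and W. Zulehner, \emph{A robust multigrid method for elliptic optimal control problems}, SIAM J. Numer. Anal. 49 (2011), 1482--1503.

\bibitem{TE} L. N. Trefethen and M. Embree, \emph{Spectra and Pseudospectra}, Princeton University Press, 2005.

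\bibitem{TL} X. Tu and J. Li, \emph{A balancing domain decomposition method by constraints for advection-diffusion problems}, Commun. Appl. Math. Comput. Sci. 3 (2008), 25--60.

\bibitem{TW} X. Tu and B. Wang, \emph{A BDDC algorithm for second-order elliptic problems with hybridizable discontinuous Galerkin discretizations}, Electron. Trans. Numer. Anal. 45 (2016), 354--370.

\bibitem{TZZ} X. Tu, S. Zeng and J. Zhang, \emph{BDDC for reaction-diffusion equations with complex coefficients}, arXiv:2612.29614, 2026.

\bibitem{TZ} X. Tu and J. Zhang, \emph{BDDC algorithms for advection-diffusion problems with HDG discretizations}, Comput. Math. Appl. 101 (2021), 74--106.

\bibitem{Wid} K.-O. Widman, \emph{H\"older continuity of solutions of elliptic systems}, Manuscripta Math. 5 (1971), 299--308.

\end{thebibliography}

\end{document}
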